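# Multi-penalty regularization in learning theory: exceptional parameter ratios and the cost of finding them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when additional quadratic penalties improve the $\mathscr L^2$ learning rate of regularized least squares, and how accurately their parameters must be chosen. The penalties are given by fixed bounded operators, the target lies in the kernel space, the noise is bounded, and the first parameter lies in $[1/m,1]$, where $m$ is the sample size. The eigenvalues of the kernel decay like $j^{-1/b}$, with a matching pointwise bound on the effective dimension. We characterize the fixed parameter ratios that give squared error $m^{-2r/(2r+b)}$, $1/2<r\le1$. With two penalties, such a rate is attained for at most one ratio unless a single penalty already attains it. For $k$ additional penalties, and targets that satisfy the source condition of order one for some ratio in $[0,1]^k$, a grid of $m^{k/(4+2b)}$ parameter values suffices for squared error of order $m^{-2/(2+b)}$. The exponent in this grid size cannot be lowered in general, although linear combinations of $O(\log^k m)$ estimators attain the same rate. Under an exact-order condition we also find the error along the discrepancy curve, for bounded ratios and the exact noise level, and limit the progress of descent in one parameter at a time.

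**Keywords:** Learning theory; Multi-penalty regularization; Lower bound; Converse result; Parameter choice

## 1. Introduction

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be random samples from which a regression function $f_\rho$ is to be learned in a reproducing kernel Hilbert space $\mathcal H_K$. Regularization by the single penalty $\lambda_1\|f\|_K^2$ is well understood. Its optimal rates [4] and its saturation [13] are known, and its parameter can be chosen from a geometric sequence [5].

Manifold regularization [3] and related schemes add a penalty $\lambda_2\|Bf\|_K^2$. Abhishake and Sivananthan [1] analyzed this scheme for a bounded operator $B$. Their estimates treat the second penalty as a perturbation and recover single-penalty rates when $\lambda_2$ is small enough. Capacity-dependent estimates of the same kind appear in [9,19]. The experiments in [1] suggest more: the errors of the two penalties can compensate each other. The rule proposed there takes $\lambda_1$ from a geometric sequence and then moves to the discrepancy curve, and several choices on that curve are reported to perform alike.

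For inverse problems, the discrepancy curve is studied in [8,14], and source conditions for combinations of penalties serve as sufficient conditions in [12]. Converse theorems for one penalty are given in [11,18]. Feng and Simon [6] showed that the statistical cost of validating several parameters is small. Ndiaye et al. [17] studied the size of one-dimensional parameter grids. We know of no earlier sharp bound on the grid size that several quadratic penalties need to attain a learning rate.

In this paper we show that compensation can improve the rate, but only for very accurately chosen parameters. We assume (A1)–(A3) below, where $b\in(0,1)$ is the capacity exponent, and take $\lambda_1\in[1/m,1]$. Rates refer to the squared $\mathscr L^2$ error.

- For every bounded $B$, a rate $m^{-2r/(2r+b)}$, $1/2<r\le1$, that the single penalty misses is attained for **at most one** fixed ratio $\lambda_2/\lambda_1$ (Theorem 3.1).
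- Suppose $f_\rho$ has exact smoothness $\beta\in(1/2,1)$ and a ratio $\theta^*$ attains the rate with $r=1$. Then, for bounded ratios, the error is bounded above and below by multiples of
$$\frac{\lambda_1^{-b}}m+\lambda_1^2+\Big(\frac{\lambda_2}{\lambda_1}-\theta^*\Big)^2\lambda_1^{2\beta}$$
(Theorem 3.2).
- For $k$ additional rank-one penalties of exact order $\beta$, the number of grid points necessary and sufficient for the rate $m^{-2/(2+b)}$ on the class (13) is of order $m^{k(1-\beta)/(2+b)}$. The sharp exponent over all bounded operators is $k/(4+2b)$ (Theorem 4.1 and Corollary 4.1).

The paper is arranged as follows. Section 2 fixes the setting and gives the probabilistic estimates. Section 3 contains the converse theorem and the two-sided error estimate. Section 4 applies them to grids, descent in one parameter at a time, the discrepancy curve and linear combinations. Section 5 shows that the dyadic grid loses a power of $m$ for a quadratic target and a penalty at one unlabeled point.

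## 2. Learning with several penalties

Let $K$ be a Mercer kernel on a compact metric space $X$, and let the inputs $x_i$ be i.i.d. with law $\rho_X$. The norm of $\mathscr L^2_{\rho_X}$ is $\|\cdot\|_\rho$. On $\mathbb R^m$ we use $\|v\|_m^2=\frac1m\sum_i v_i^2$. The sampling operator $S_{\mathbf x}f=(f(x_i))_{i=1}^m$ then has adjoint $S_{\mathbf x}^*v=\frac1m\sum_i v_iK_{x_i}$. We write $L_{\mathbf x}=S_{\mathbf x}^*S_{\mathbf x}$. Its expectation is the integral operator $L_K$, and $\langle L_Kf,f\rangle_K=\|f\|_\rho^2$.

Fix bounded operators $B_1,\dots,B_k$ on $\mathcal H_K$ that do not depend on the sample or on $m$. For $\lambda>0$ and a *ratio* $\theta\in[0,\infty)^k$ let
$$f_{\mathbf z,\lambda,\theta}=\arg\min_{f\in\mathcal H_K}\Big\{\|S_{\mathbf x}f-\mathbf y\|_m^2+\lambda\|f\|_K^2+\lambda\sum_{i=1}^k\theta_i\|B_if\|_K^2\Big\}.\tag{1}$$
For $k=1$ this is the scheme of [1], with $(\lambda_1,\lambda_2)=(\lambda,\lambda\theta)$. The ratio $\theta=0$ gives single-penalty regularization.

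Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $L_K$, with eigenfunctions $\varphi_j\in\mathcal H_K$ orthonormal in $\mathscr L^2_{\rho_X}$. We assume throughout:

**(A1)** $L_K$ is injective on $\mathcal H_K$, and $\mu_j\asymp j^{-1/b}$ for some $0<b<1$.

**(A2)** $\sup_x\sum_j\frac{\mu_j}{\mu_j+u}\varphi_j(x)^2\le Cu^{-b}$ for $0<u\le1$.

**(A3)** $y_i=f_\rho(x_i)+\xi_i$ with $f_\rho\in\mathcal H_K$. The $\xi_i$ are i.i.d. and independent of the inputs, with mean zero, variance $\sigma^2>0$ and $|\xi_i|\le M$.

Condition (A2) follows from (A1) when the eigenfunctions are uniformly bounded.

Positive constants $c,C$, and those implicit in $\asymp$, may depend on the fixed data of a statement and on the confidence level. They never depend on $m$, $\lambda$, $\theta$, or the number of grid points or steps. The phrase "with confidence $1-\eta$" means "for each $\eta\in(0,1)$ and all sufficiently large $m$, with probability at least $1-\eta$".

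Put $A_i=B_i^*B_i$ and $T_\theta=I+\sum_i\theta_iA_i$. The normal equation of (1) gives
$$e_{\lambda,\theta}:=f_{\mathbf z,\lambda,\theta}-f_\rho=(L_{\mathbf x}+\lambda T_\theta)^{-1}(S_{\mathbf x}^*\xi-\lambda T_\theta f_\rho).\tag{2}$$

For $h\in\mathcal H_K$ write $h_j=\langle h,\varphi_j\rangle_K$, so that $\|h\|_K^2=\sum\mu_jh_j^2$ and $\|h\|_\rho^2=\sum\mu_j^2h_j^2$. Define
$$\|h\|_{(u)}^2=\|h\|_\rho^2+u\|h\|_K^2,\qquad [h]_J^2=\sum_{j\le J}h_j^2,$$
$$|h|_u^2=\langle(L_K+u)^{-1}h,h\rangle_K=\sum_j\frac{\mu_j}{\mu_j+u}h_j^2 .$$
By the Cauchy–Schwarz inequality, $\langle h,f\rangle_K\le|h|_u\|f\|_{(u)}$.

**Definition 2.1.** For $1/2\le r\le1$, the space $\mathcal B^r$ consists of the $h\in\mathcal H_K$ with
$$\|h\|_{\mathcal B^r}:=\sup_{0<u\le1}u^{1-r}|h|_u<\infty .$$

We have $\mathcal B^{1/2}=\mathcal H_K$, since $u|h|_u^2\le\|h\|_K^2$, and $\mathcal B^1=L_K(\mathscr L^2_{\rho_X})$. In general $\mathcal B^r$ contains the Hölder source space $L_K^r(\mathscr L^2_{\rho_X})$. For $1/2<r\le1$,
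$$h\in\mathcal B^r\iff[h]_J\le C\mu_J^{r-1}\ \text{ for all large powers of two }J.\tag{3}$$
One direction follows from $[h]_J^2\le2|h|_{\mu_J}^2$. For the other, take a power of two $J\asymp u^{-b}$ in
$$|h|_u^2\le[h]_J^2+u^{-1}\sum_{l\ge0}\mu_{2^lJ}[h]_{2^{l+1}J}^2,$$
and sum the geometric series, using $2r-1>0$.

**Proposition 2.1.** *Fix $p\in(1,1/b)$ and a finite-dimensional subspace $V\subset\mathcal H_K$. With confidence $1-\eta$ the following hold, for some constant $J_0$.*

(a) *$\frac12(L_K+u)\le L_{\mathbf x}+u\le\frac32(L_K+u)$ for all $u\ge m^{-p}$.*

(b) *$|S_{\mathbf x}^*\xi|_u^2\le Cu^{-b}/m$ for all $u\in[m^{-2},1]$.*

(c) *$[S_{\mathbf x}^*\xi-v]_J^2\ge\frac{\sigma^2J}{4m}+\frac12[v]_J^2$ for all $v\in V$ and all powers of two $J\in[J_0,m]$.*

**Proof.** (a) We use the operator Bernstein inequality of [15], in the form given in the appendix of [7]. Let $Z_i$ be i.i.d. self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le Q$ and $EZ_i^2\le U$, where $U$ has finite trace. Put $\ell=\log(2e\operatorname{tr}U/\|U\|)$. For $t\ge1$, with probability at least $1-2e^{-t}$,
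$$\Big\|\frac1m\sum_iZ_i-EZ_1\Big\|\le C\Big(\frac{Q\ell t}m+\sqrt{\frac{\|U\|\ell t}m}\Big).$$

Take $u=m^{-p}$ and $Z_i=v_i\otimes v_i$, where $v_i=(L_K+u)^{-1/2}K_{x_i}$. By (A2) we may use $Q=Cm^{pb}$ and $U=QL_K(L_K+u)^{-1}$. Then $\ell=O(\log m)$ and the bound tends to zero. This proves (a) for $u=m^{-p}$, and hence for larger $u$.

(b) Let $\zeta_j=(S_{\mathbf x}^*\xi)_j=\frac1m\sum_i\xi_i\varphi_j(x_i)$. Consider weights $\omega_j\in[0,1]$ with $\sup_x\sum_j\omega_j\varphi_j(x)^2\le Q$, and put
$$Y=\sum_j\omega_j\zeta_j^2=\frac1{m^2}\sum_{i,l}\xi_i\xi_l\sum_j\omega_j\varphi_j(x_i)\varphi_j(x_l).$$
Then $EY=\sigma^2\sum_j\omega_j/m\le\sigma^2Q/m$. The part with $i=l$ has variance at most $M^4Q^2/m^3$. The remaining part is uncorrelated with it and has variance at most $2\sigma^4\sum_j\omega_j^2/m^2\le2M^4Q/m^2$. Therefore
$$\operatorname{Prob}\{|Y-EY|\ge tQ/m\}\le\frac{M^4}{t^2}\Big(\frac2Q+\frac1m\Big).\tag{4}$$

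Apply (4) with $\omega_j=\mu_j/(\mu_j+u)$ and $Q=Cu^{-b}$, for each $u=2^{-l}\in[\frac12m^{-2},1]$. The exceptional probabilities sum to at most $C/t^2$. A large constant $t$, together with monotonicity in $u$, gives (b).

(c) For large $J$, (A2) gives $\sum_{j\le J}\varphi_j(x)^2\le CJ$. By (4), the vector $\zeta=(\zeta_j)_{j\le J}$ satisfies $|\zeta|^2\ge\sigma^2J/(2m)$ except with probability $C(1/J+1/m)$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto $\{(v_j)_{j\le J}:v\in V\}$. The covariance of $\zeta$ is $\sigma^2I/m$, so $|\Pi\zeta|^2\le\sigma^2J/(8m)$ except with probability $8\dim V/J$. When both estimates hold, (c) follows from
$$[S_{\mathbf x}^*\xi-v]_J^2\ge|\zeta|^2-2|\Pi\zeta|^2+\tfrac12[v]_J^2.$$
The exceptional probabilities sum to at most $C/J_0+C(\log m)/m$. □

The event in Proposition 2.1 involves only the inputs and the noise, and $J_0$ may be enlarged. For $u\in[1/m,1]$ let $J(u)$ be the least power of two not smaller than $\max(J_0,u^{-b})$. Then $J(u)\asymp u^{-b}$ and $\mu_{J(u)}\asymp u$. For large $m$ we also have $J(u)\le m$ and $\mu_{J(u)}\ge m^{-p}$.

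## 3. Convergence analysis

We begin with two deterministic estimates that require no commutativity.

**Proposition 3.1.** *Suppose Proposition 2.1(a) holds. Let $\lambda\in[1/m,1]$, let $T$ be self-adjoint with $I\le T\le\Gamma I$, and let $e=(L_{\mathbf x}+\lambda T)^{-1}w$. Then $\|e\|_{(\lambda)}\le2|w|_\lambda$. If $w\ne0$ and $0<t\le1$, then also*
$$\|e\|_\rho^2\ge\frac4{9\Gamma^2}\frac{|w|_\lambda^4}{|w|_{t\lambda}^2}-4t|w|_\lambda^2.\tag{5}$$

**Proof.** We have $\frac12(L_K+\lambda)\le L_{\mathbf x}+\lambda T\le\frac{3\Gamma}2(L_K+\lambda)$. The first inequality gives
$$\tfrac12\|e\|_{(\lambda)}^2\le\langle w,e\rangle_K\le|w|_\lambda\|e\|_{(\lambda)},$$
which is the upper bound. Inverting the second gives
$$\frac2{3\Gamma}|w|_\lambda^2\le\langle w,e\rangle_K\le|w|_{t\lambda}\|e\|_{(t\lambda)}.$$
By the upper bound, $\|e\|_{(t\lambda)}^2\le\|e\|_\rho^2+4t|w|_\lambda^2$, and (5) follows. □

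By (2) and Proposition 2.1(b), with confidence $1-\eta$,
$$\|e_{\lambda,\theta}\|_{(\lambda)}^2\le C\Big(\frac{\lambda^{-b}}m+\lambda^2|T_\theta f_\rho|_\lambda^2\Big)\tag{6}$$
for all $f_\rho\in\mathcal H_K$, $\lambda\in[1/m,1]$ and $\theta\in[0,\infty)^k$. Thus smoothness of $T_\theta f_\rho$ is sufficient for a fast rate. We now show that it is necessary.

**Definition 3.1.** A fixed ratio $\theta$ *attains order* $r$ if, with confidence $1-\eta$,
$$\min_{1/m\le\lambda\le1}\|e_{\lambda,\theta}\|_\rho^2\le Cm^{-2r/(2r+b)}.$$

The minimum is taken after the sample is drawn, so it covers every data-driven choice of $\lambda$ in this interval.

**Theorem 3.1.** *Let $1/2<r\le1$. A ratio $\theta$ attains order $r$ if and only if*
$$f_\rho+\sum_{i=1}^k\theta_iB_i^*B_if_\rho\in\mathcal B^r.\tag{7}$$
*If the single penalty does not attain order $r$, the ratios that do lie in a proper affine subspace of $\mathbb R^k$. For two penalties there is then at most one such ratio.*

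**Proof.** Put $u=m^{-1/(2r+b)}$, so that $u^{2r}=u^{-b}/m$. Sufficiency is (6) with $\lambda=u$.

For necessity, first let $\theta=0$ and $V=\operatorname{span}\{f_\rho\}$. Take $\eta=1/4$ in Definition 3.1 and in Proposition 2.1. For every large $m$ there are then a sample satisfying (a)–(c) and a $\lambda\in[1/m,1]$ such that $e=e_{\lambda,0}$ obeys $\|e\|_\rho^2\le Cu^{2r}$.

Let $v\in[1/m,1]$ and $J=J(v)$. If $\psi\in\operatorname{span}\{\varphi_1,\dots,\varphi_J\}$ and $\|\psi\|_\rho=1$, then $\|\psi\|_K^2\le1/\mu_J\le m^p$. Hence (a) gives $\|S_{\mathbf x}\psi\|_m^2\le3$. Maximizing $\langle L_{\mathbf x}e,\psi\rangle_K$ over these $\psi$, we get
$$[L_{\mathbf x}e]_J^2\le3\|S_{\mathbf x}e\|_m^2\le5\big(\|e\|_\rho^2+m^{-p}\|e\|_K^2\big).$$
Moreover $[e]_J\le\|e\|_\rho/\mu_J$, and (6) gives
$$\|e\|_K^2\le C(\lambda^{-1-b}/m+1)\le C\lambda^{-b}.$$
Since $(L_{\mathbf x}+\lambda)e=S_{\mathbf x}^*\xi-\lambda f_\rho$, part (c) now yields
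$$\frac{v^{-b}}m+\lambda^2[f_\rho]_{J(v)}^2\le C\Big(1+\frac\lambda v\Big)^2\|e\|_\rho^2+Cm^{1-p}\frac{\lambda^{-b}}m.\tag{8}$$

Take $v=\lambda$ in (8). For large $m$ the last term is absorbed on the left. Thus $\lambda^{-b}/m\le Cu^{2r}$, that is, $\lambda\ge cu$.

Next take $v=u$. The right side is at most $C(\lambda/u)^2u^{2r}$, so $[f_\rho]_{J(u)}\le Cu^{r-1}$. This inequality is deterministic and holds for every large $m$. As $J(u)$ runs through all large powers of two, (3) gives $f_\rho\in\mathcal B^r$.

For general $\theta$, put $T=T_\theta$ and give $\mathcal H_K$ the equivalent inner product $\langle T\cdot,\cdot\rangle_K$. The new kernel is $K'_x=T^{-1}K_x$, its integral operator is $T^{-1}L_K$, and (1) is single-penalty regularization for $K'$. By the min–max principle, the new eigenvalues lie between $\mu_j/\|T\|$ and $\mu_j$. The new version of $|h|_u^2$ is
$$\langle(L_K+uT)^{-1}Th,Th\rangle_K\asymp|Th|_u^2 .$$
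Since (A2) says that $\sup_x|K_x|_u^2\le Cu^{-b}$, both (A1) and (A2) hold for $K'$. The case already proved gives $Tf_\rho\in\mathcal B^r$.

Finally, $\mathcal B^r$ is a linear space. The solutions of (7) therefore form an affine set, which does not contain $0$ when $f_\rho\notin\mathcal B^r$. □

**Remark 3.1.** For two penalties, if two different ratios attain order $r$, then so does the single penalty. Theorem 3.1 makes no claim about ratios that vary with $m$. The estimates below are uniform in the ratio, under an additional hypothesis.

### 3.1. The error near an exceptional ratio

**Definition 3.2.** Let $1/2<\beta<1$. Vectors $a_1,\dots,a_k\in\mathcal H_K$ have *exact order* $\beta$ if
$$\Big[\sum_i\tau_ia_i\Big]_J\asymp|\tau|\,\mu_J^{\beta-1}$$
uniformly for $\tau\in\mathbb R^k$ and large $J$.

By (3), these vectors belong to $\mathcal B^\beta$, and no nontrivial combination of them belongs to $\mathcal B^1$. They exist for every kernel satisfying (A1). One may take $(a_i)_j=\mu_j^{\beta-1}j^{-1/2}$ for $j\equiv i\pmod k$, and $(a_i)_j=0$ otherwise.

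**Proposition 3.2.** *Let $a_1,\dots,a_k$ have exact order $\beta$. Let $G$ be a compact subset of a finite-dimensional space $W\subset\mathcal B^1$, with $0\notin G$, and let $\Gamma\ge1$. With confidence $1-\eta$, for all $\lambda\in[1/m,1]$, $g\in G$, $\tau\in\mathbb R^k$ and self-adjoint $T$ with $I\le T\le\Gamma I$, the function*
$$e=(L_{\mathbf x}+\lambda T)^{-1}\Big(S_{\mathbf x}^*\xi-\lambda g-\lambda\sum_i\tau_ia_i\Big)$$
*satisfies*
$$c\Delta\le\|e\|_\rho^2\le\|e\|_{(\lambda)}^2\le C\Delta,\qquad\Delta=\frac{\lambda^{-b}}m+\lambda^2+|\tau|^2\lambda^{2\beta}.$$

**Proof.** Put $h=g+\sum\tau_ia_i$ and $w=S_{\mathbf x}^*\xi-\lambda h$. Apply Proposition 2.1 with $V=W\oplus\operatorname{span}\{a_1,\dots,a_k\}$.

For $J_0$ large, $[\cdot]_{J_0}$ is a norm on $V$. The sum defining $V$ is direct and $0\notin G$, so $[h]_J\ge c$ for $J\ge J_0$. Also $[g]_J\le\|g\|_{\mathcal B^1}\le C$, and hence $c|\tau|\mu_J^{\beta-1}\le[h]_J+C$. Together these give
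$$[h]_J\ge c\big(1+|\tau|\mu_J^{\beta-1}\big).$$
By Proposition 2.1(c),
$$|w|_\lambda^2\ge c[w]_{J(\lambda)}^2\ge c\Delta.$$

Let $\gamma=\max(b,2-2\beta)<1$. For $1/m\le t\le1$, Proposition 2.1(b) gives
$$|w|_{t\lambda}^2\le C\Big(\frac{(t\lambda)^{-b}}m+\lambda^2+|\tau|^2\lambda^2(t\lambda)^{2\beta-2}\Big)\le Ct^{-\gamma}\Delta.$$
The case $t=1$ and Proposition 3.1 give the upper bound. From (5) we obtain $\|e\|_\rho^2\ge(ct^\gamma-Ct)\Delta$, with constants independent of $t$. A sufficiently small fixed $t$ completes the proof. □

We use the following *compensation condition* on $f_\rho$ and $\theta^*\in[0,\infty)^k$:

**(C)** $T_{\theta^*}f_\rho\in\mathcal B^1$, and $A_1f_\rho,\dots,A_kf_\rho$ have exact order $\beta$.

For $k=1$ and $\theta^*>0$ we have $\theta^*A_1f_\rho=T_{\theta^*}f_\rho-f_\rho$. In that case (C) says precisely that $f_\rho$ has exact order $\beta$ and that $\theta^*$ attains order $1$.

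**Theorem 3.2.** *Assume (C).*

(i) *Fix $\Theta>0$. With confidence $1-\eta$, for all $\lambda\in[1/m,1]$ and $\theta\in[0,\Theta]^k$,*
$$\|e_{\lambda,\theta}\|_\rho^2\asymp\frac{\lambda^{-b}}m+\lambda^2+|\theta-\theta^*|^2\lambda^{2\beta}.\tag{9}$$

(ii) *Suppose each $B_i$ has rank one. With confidence $1-\eta$, for all $\lambda\in[1/m,1]$ and all $\theta\in[0,\infty)^k$,*
$$\|e_{\lambda,\theta}\|_\rho^2\ge c\Big(\frac{\lambda^{-b}}m+\lambda^2+\min\{|\theta-\theta^*|^2\lambda^{2\beta},\lambda\}\Big).\tag{10}$$
*This holds uniformly over any compact set of pairs $(f_\rho,\theta^*)$ that satisfy (C) and lie in a finite-dimensional space.*

**Proof.** Put $g=T_{\theta^*}f_\rho$. It is nonzero, because $f_\rho\ne0$ and $T_{\theta^*}\ge I$.

(i) We have $T_\theta f_\rho=g+\sum_i(\theta_i-\theta_i^*)A_if_\rho$. Apply Proposition 3.2 to (2), with $T=T_\theta$, $a_i=A_if_\rho$ and $\tau=\theta-\theta^*$.

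(ii) Write $A_if=\langle a_i,f\rangle_Ka_i$. By (C), the $a_i$ have exact order $\beta$, and the numbers $\alpha_i=\langle a_i,f_\rho\rangle_K$ are nonzero. On a compact set of pairs they stay away from zero, and $g$ ranges over a set $G$ as in Proposition 3.2.

Let $e=e_{\lambda,\theta}$ and $d_i=\langle a_i,e\rangle_K$. Moving the additional penalties to the right side of the normal equation gives
$$(L_{\mathbf x}+\lambda)e=S_{\mathbf x}^*\xi-\lambda g-\lambda\sum_i\tau_ia_i,\qquad\tau_i=\theta_i(\alpha_i+d_i)-\theta_i^*\alpha_i.$$
The vector $\tau$ is random, but Proposition 3.2 holds for all $\tau$ at once. With $T=I$ it gives $\|e\|_\rho^2\ge c\Delta$ and $|d|^2\le C\|e\|_K^2\le C\Delta/\lambda$.

If $|d_i|>|\alpha_i|/2$ for some $i$, then $\lambda\le C\Delta$. Otherwise the identity
$$(\theta_i-\theta_i^*)(\alpha_i+d_i)=\tau_i-\theta_i^*d_i$$
gives
$$|\theta-\theta^*|^2\lambda^{2\beta}\le C\big(|\tau|^2\lambda^{2\beta}+\lambda^{2\beta-1}\Delta\big)\le C\Delta.$$
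In both cases (10) follows. □

## 4. Parameter choice rules

By (9), multiplying $\lambda$ by a constant at a fixed ratio changes the error by at most a constant factor. The dependence on the ratio is much more sensitive. For $1/2\le\beta<1$ and $0\le\varepsilon\le1$ define
$$\mathcal R_m(\varepsilon)=m^{-\frac2{2+b}}+\big(\varepsilon^bm^{-\beta}\big)^{\frac2{2\beta+b}},\qquad\lambda_m(\varepsilon)=\min\big\{m^{-\frac1{2+b}},(m\varepsilon^2)^{-\frac1{2\beta+b}}\big\},$$
and put $\mathcal R_m(\varepsilon)=\mathcal R_m(1)$ for $\varepsilon>1$. For $\varepsilon\le1$,
$$\min_{1/m\le\lambda\le1}\Big(\frac{\lambda^{-b}}m+\lambda^2+\varepsilon^2\lambda^{2\beta}\Big)\asymp\mathcal R_m(\varepsilon).\tag{11}$$
Indeed, at $\lambda_m(\varepsilon)\in[1/m,1]$ the decreasing term equals the larger of the two increasing terms, and it has order $\mathcal R_m(\varepsilon)$. Since $\lambda^{2\beta}\le\lambda$, each of (9) and (10) implies, in its range of validity,
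$$\|e_{\lambda,\theta}\|_\rho^2\ge c\,\mathcal R_m(|\theta-\theta^*|).\tag{12}$$

### 4.1. Selection from a grid

Consider the targets that satisfy the source condition of order one for an unknown ratio:
$$\Omega_R=\{f\in\mathcal H_K:\ \|T_\theta f\|_{\mathcal B^1}\le R\text{ for some }\theta\in[0,1]^k\},\qquad R>0.\tag{13}$$
By (6), the best parameters give the rate $m^{-2/(2+b)}$ on this class. If the $A_i$ commute with $L_K$, then $\|f\|_{\mathcal B^1}\le\|T_\theta f\|_{\mathcal B^1}$, and the single choice $(m^{-1/(2+b)},0)$ already gives this rate.

**Theorem 4.1.** *Let $N\ge1$.*

(i) *Suppose each $A_i$ maps $\mathcal H_K$ boundedly into $\mathcal B^\beta$, where $1/2\le\beta<1$. For $\beta=1/2$ this holds for all bounded $B_i$. There is a deterministic set $\Lambda$ of at most $N$ parameter values such that, with confidence $1-\eta$, for all $f_\rho\in\Omega_R$,*
$$\min_{(\lambda,\theta)\in\Lambda}\|e_{\lambda,\theta}\|_\rho^2\le C\,\mathcal R_m(N^{-1/k}).$$

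(ii) *Suppose $\|B_if\|_K^2=\langle a_i,f\rangle_K^2$, where the $a_i$ have exact order $\beta\in(1/2,1)$. Let $\Lambda\subset[1/m,1]\times[0,\infty)^k$ have at most $N$ elements. It may be random and depend on the inputs, but not on the outputs or on $f_\rho$. Then there is $f_\rho\in\Omega_R$ such that, with confidence $1-\eta$,*
$$\min_{(\lambda,\theta)\in\Lambda}\|e_{\lambda,\theta}\|_\rho^2\ge c\,\mathcal R_m(N^{-1/k}).$$
*The target may depend on $m$, $\eta$ and the rule that generates $\Lambda$, but $c$ does not depend on $m$ or on that rule.*

**Proof.** (i) Put $\varepsilon=N^{-1/k}$. Divide $[0,1]^k$ into $\lfloor N^{1/k}\rfloor^k$ equal cubes and pair each center with $\lambda=\lambda_m(\varepsilon)$.

Let $\|T_{\theta^*}f_\rho\|_{\mathcal B^1}\le R$. Then $\|f_\rho\|_K\le\|T_{\theta^*}f_\rho\|_K\le\sqrt{\mu_1}R$. For the center $\theta$ nearest to $\theta^*$,
$$|T_\theta f_\rho|_\lambda\le R+\sum_i|\theta_i-\theta_i^*|\,|A_if_\rho|_\lambda\le R+C\varepsilon\lambda^{\beta-1}.$$
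The claim follows from (6) and the choice of $\lambda$.

(ii) The $a_i$ are linearly independent and $\mathcal B^1$ is dense in $\mathcal H_K$. Hence there are $w_1,\dots,w_k\in\mathcal B^1$ with $\langle a_i,w_l\rangle_K=\delta_{il}$. For $\theta^*\in[0,1]^k$ and $\alpha>0$ set
$$g_{\theta^*}=\alpha\sum_l\Big(1+\sum_i\theta_i^*\langle a_i,a_l\rangle_K\Big)w_l,\qquad f_{\theta^*}=g_{\theta^*}-\alpha\sum_i\theta_i^*a_i.$$
Then $\langle a_i,f_{\theta^*}\rangle_K=\alpha$ for every $i$, and so $T_{\theta^*}f_{\theta^*}=g_{\theta^*}$. For a small fixed $\alpha$, all these targets belong to $\Omega_R$. The pairs $(f_{\theta^*},\theta^*)$ form a compact set as in Theorem 3.2(ii). Thus (12) holds for all of them with confidence $1-\eta/2$.

Put $\varepsilon=\frac12(\eta/(2N))^{1/k}$. The points within distance $\varepsilon$ of a ratio occurring in $\Lambda$ have total volume at most $N(2\varepsilon)^k=\eta/2$. By Fubini's theorem, some $\theta^*\in[0,1]^k$ lies in this set with probability at most $\eta/2$. For the target $f_{\theta^*}$, with confidence $1-\eta$, every element of $\Lambda$ has squared error at least $c\mathcal R_m(\varepsilon)\ge c\mathcal R_m(N^{-1/k})$. □

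**Corollary 4.1.** *For the penalties in Theorem 4.1(ii), the number of grid points necessary and sufficient for the rate $m^{-2/(2+b)}$ on $\Omega_R$ is of order $m^{k(1-\beta)/(2+b)}$. For arbitrary bounded operators, $\lceil m^{k/(4+2b)}\rceil$ points suffice, and no smaller exponent works for all of them.*

**Proof.** Both parts of Theorem 4.1 apply to the penalties in (ii). The bound $\mathcal R_m(\varepsilon)=O(m^{-2/(2+b)})$ holds exactly when $\varepsilon=O(m^{-(1-\beta)/(2+b)})$. For the last assertion, use $\beta=1/2$ in (i), and take $\beta$ close to $1/2$ in (ii). □

**Remark 4.1.** The lower bound covers random search and every method of selecting from $\Lambda$. The upper bound can be realized from data. Truncate the candidates at a bound for the outputs, and minimize the empirical error on a second sample of size $m$. By [10, Theorem 7.1], the conditional expected squared error is at most twice that of the best candidate, plus $C(1+\log N)/m$.

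### 4.2. One parameter at a time

A natural alternative is to start from a good single-penalty estimator and improve $\lambda_2$ and $\lambda_1$ in turn. Under (C) with $\theta^*>0$, the best single-penalty error has order $m^{-2\beta/(2\beta+b)}$, by (9) and (11).

**Theorem 4.2.** *Let $k=1$, assume (C) with $\theta^*>0$, and fix $C_0>0$. Suppose that $B_1$ has rank one, or that only ratios in a fixed interval $[0,\Theta]$ are allowed. Consider sequences $(\lambda_1^l,\lambda_2^l)_{l=0}^n$ in $[1/m,1]\times[0,\infty)$ such that:*

- *$\lambda_2^0=0$;*
- *consecutive terms differ in at most one coordinate;*
- *every term has squared error at most $C_0m^{-2\beta/(2\beta+b)}$.*

*With confidence $1-\eta$, the last term of every such sequence has squared error at least*
$$c\,m^{-2\beta/(2\beta+b)}(1+n)^{-b/\beta}.$$

**Proof.** In both cases (10) holds for the allowed ratios. Put $u=m^{-1/(2\beta+b)}$. For a term $(\lambda,\lambda\theta)$ of the sequence put $s=(\lambda/u)^\beta$.

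The first summand in (10) gives $\lambda\ge cu$. Since $u^{2\beta}=o(u)$, the minimum in (10) cannot equal $\lambda$ when $m$ is large. Hence $|\theta-\theta^*|\le C_1/s$. In particular, the initial term has $s\le C_1/\theta^*$.

Only a step that raises $\lambda$ to some $\lambda'$ can increase $s$, and such a step has $\lambda\theta=\lambda'\theta'$. Either $s'\le2C_1/\theta^*$, or $\theta'\ge\theta^*/2$ and
$$\frac{s'}s\le\frac{\lambda'}\lambda=\frac\theta{\theta'}\le1+\frac{4C_1}{\theta^*s}.$$
In both cases $s'\le s+4C_1/\theta^*$. After $n$ steps, $s\le C(1+n)$. By (10), the squared error is then at least $c\lambda^{-b}/m=cu^{2\beta}s^{-b/\beta}$, which gives the claim. □

Thus a bounded number of such steps gains only a constant factor. Reaching the rate $m^{-2/(2+b)}$ requires
$$n\ge c\,m^{2\beta(1-\beta)/((2+b)(2\beta+b))}.$$
The theorem assumes a rate-optimal single-penalty start. The first stage of the rule in [1] uses a capacity-independent threshold and need not provide one.

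### 4.3. The discrepancy curve

We consider the discrepancy principle with the exact noise level:
$$\|S_{\mathbf x}f_{\mathbf z,\lambda,\theta}-\mathbf y\|_m=\delta,\qquad\delta=\|\xi\|_m.\tag{14}$$
A level $c_0\delta$ with fixed $c_0>1$ would force $\|S_{\mathbf x}e_{\lambda,\theta}\|_m\ge(c_0-1)\delta$, which does not tend to zero.

**Theorem 4.3.** *Assume (C) and fix $\Theta>0$. With confidence $1-\eta$, for every $\theta\in[0,\Theta]^k$, equation (14) has a solution $\lambda\in[1/m,1]$, and every such solution satisfies*
$$\|e_{\lambda,\theta}\|_\rho^2\asymp\mathcal R_m(|\theta-\theta^*|).$$

**Proof.** Write $e=e_{\lambda,\theta}$ and $T=T_\theta$, and put
$$D(\lambda)=\|S_{\mathbf x}f_{\mathbf z,\lambda,\theta}-\mathbf y\|_m^2-\delta^2=\|S_{\mathbf x}e\|_m^2-2\langle S_{\mathbf x}^*\xi,e\rangle_K.$$
The minimum value in (1) equals
$$\delta^2+\lambda\langle Tf_\rho,f_\rho\rangle_K-\langle(L_{\mathbf x}+\lambda T)e,e\rangle_K.$$
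Proposition 2.1(a) and (9) therefore give $D(1/m)\le C/m-cm^{b-1}<0$.

At $\lambda=1$ we have $\|e\|_\rho\ge c$ by (9), and $\|e\|_{(1)}\le C$ by (6). Proposition 2.1(a),(b) then give $D(1)\ge c-Cm^{-1/2}>0$. By continuity, (14) has a solution. The lower bound for its error is (12).

The upper bound adapts the classical argument for Morozov's principle [16]. At a solution, $f_{\mathbf z,\lambda,\theta}$ and $f_\rho$ have the same residual. By minimality, the penalty of the former is no larger, so
$$\|e\|_K^2\le\langle Te,e\rangle_K\le-2\langle Tf_\rho,e\rangle_K.$$
Together with $D(\lambda)=0$, this gives, for every $u\in[1/m,1]$,
$$\tfrac12\|e\|_{(u)}^2\le\|S_{\mathbf x}e\|_m^2+u\|e\|_K^2\le2|S_{\mathbf x}^*\xi-uTf_\rho|_u\,\|e\|_{(u)}.$$
Hence $\|e\|_\rho^2\le C(u^{-b}/m+u^2+|\theta-\theta^*|^2u^{2\beta})$. Minimize over $u$ and use (11). □

The curve thus contains a point with the rate $m^{-2/(2+b)}$. Among bounded ratios, however, this rate is confined to $|\theta-\theta^*|=O(m^{-(1-\beta)/(2+b)})$. The similar performance of different points of the curve, observed in [1], does not hold in general.

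### 4.4. Linear combinations

The lower bound of Theorem 4.1 disappears if the computed estimators may be combined. Linear combinations of multi-penalty estimators are also used in [19]. The proof below uses the polynomial interpolation idea familiar from parametric elliptic equations [2].

**Theorem 4.4.** *Let the $B_i$ be arbitrary bounded operators and let $\lambda=m^{-1/(2+b)}$. There is a deterministic set $\mathcal G\subset[0,1]^k$ of at most $C\log^km$ ratios with the following property. With confidence $1-\eta$, for every $f_\rho\in\Omega_R$, some $\tilde f\in\operatorname{span}\{f_{\mathbf z,\lambda,\theta}:\theta\in\mathcal G\}$ satisfies*
$$\|\tilde f-f_\rho\|_\rho^2\le Cm^{-2/(2+b)}.$$

**Proof.** Put $P=(L_{\mathbf x}+\lambda)^{-1/2}$, $H_\theta=\lambda\sum_i\theta_iPA_iP$ and $\Gamma=\sum_i\|A_i\|$. For $\theta\in[0,1]^k$ we have $0\le H_\theta\le\Gamma I$ and
$$f_{\mathbf z,\lambda,\theta}=P(I+H_\theta)^{-1}PS_{\mathbf x}^*\mathbf y,\qquad(I+H_\theta)^{-1}=\frac1{1+\Gamma}\sum_{l\ge0}\Big(\frac{\Gamma I-H_\theta}{1+\Gamma}\Big)^l.$$
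Let $q=\Gamma/(1+\Gamma)$. We have $\|P\|^2\le m$, and $\|S_{\mathbf x}^*\mathbf y\|_K\le C$ on $\Omega_R$. Truncating the series at $l=n$ therefore gives an $\mathcal H_K$-valued polynomial in $\theta$, of degree at most $n$, within $Cmq^{n+1}$ of $f_{\mathbf z,\lambda,\theta}$.

Let $\mathcal G$ be the tensor grid of $(n+1)^k$ Chebyshev nodes in $[0,1]^k$. Interpolation on $\mathcal G$ reproduces this polynomial and has Lebesgue constant at most $(1+\frac2\pi\log(n+1))^k$. For $n=\lceil C\log m\rceil$ with $C$ large, the interpolant of $\theta\mapsto f_{\mathbf z,\lambda,\theta}$ therefore has error at most $1/m$ in $\mathcal H_K$.

Take for $\tilde f$ its value at a ratio $\theta^*$ with $\|T_{\theta^*}f_\rho\|_{\mathcal B^1}\le R$, and apply (6). □

The combination can be chosen as in Remark 4.1, among the values of the interpolant on a $1/m$-net of the cube. This needs no further solution of (1).

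## 5. An explicit realization

Let $\rho_X$ be uniform on $[0,1]$ and let $K(x,t)=\min(x,t)$. Then $\mathcal H_K$ consists of the $f\in H^1$ with $f(0)=0$, and $\|f\|_K^2=\int_0^1f'^2$. The eigensystem is
$$\varphi_j(x)=\sqrt2\sin\big((j-\tfrac12)\pi x\big),\qquad\mu_j=\big((j-\tfrac12)\pi\big)^{-2}.$$
Thus (A1) and (A2) hold with $b=1/2$, and $\mathcal B^1=\{h\in H^2:h(0)=h'(1)=0\}$.

As in the extrapolation experiment of [1], we penalize sampled values of $f$, here only at the unlabeled point $x=1$:
$$\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda_1\int_0^1f'(x)^2\,dx+\lambda_2f(1)^2.$$
The second penalty corresponds to $a(x)=K(1,x)=x$. Since $[a]_J^2=2J$, it has exact order $\beta=3/4$. Moreover $(T_\theta f)(x)=f(x)+\theta f(1)x$.

Consequently, every $f_\rho\in H^2$ with $f_\rho(0)=0$ and $f_\rho(1)f_\rho'(1)<0$ satisfies (C), with
$$\theta^*=-f_\rho'(1)/f_\rho(1).$$
The single penalty suffers here from the classical boundary bias of smoothing splines [20]. The second penalty removes that bias at exactly one ratio.

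Take $f_\rho(x)=x(5-4x)$, for which $\theta^*=3$. For bounded ratios and $\lambda_1\in[1/m,1]$, the squared error has order
$$\frac1{m\sqrt{\lambda_1}}+\lambda_1^2+\Big(\frac{\lambda_2}{\lambda_1}-3\Big)^2\lambda_1^{3/2}.$$
Theorems 3.2 and 4.3 give the following exact orders, with confidence $1-\eta$.

| Parameter choice, with $\lambda_1\in[1/m,1]$ | Squared error |
|---|---|
| Best $\lambda_1$, with $\lambda_2=0$ | $m^{-3/4}$ |
| Best pair of integer powers of two | $m^{-3/4}$ |
| Solution of (14) with a fixed ratio other than $3$ | $m^{-3/4}$ |
| Solution of (14) with ratio $3$ | $m^{-4/5}$ |
| $\lambda_1=m^{-2/5}$, $\lambda_2=3\lambda_1$ | $m^{-4/5}$ |

For this target, descent as in Theorem 4.2 needs at least $cm^{3/40}$ steps to reach the better rate. On $\Omega_R$, the smallest grid attaining that rate has order $m^{1/10}$ points.

More generally, keep the $\varphi_j$ and take $\mu_j=((j-\frac12)\pi)^{-1/b}$ for any $b\in(0,1)$. For $s,t\in(0,1]$, the averages $J^{-1}\sum_{j\le J}\varphi_j(s)\varphi_j(t)$ tend to $0$ if $s\ne t$, to $1$ if $s=t<1$, and to $2$ if $s=t=1$. Hence any $k$ linearly independent finite combinations of the $K_t$ have exact order $\beta=1-b/2$.

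This includes the graph Laplacian penalty $\lambda\sum_{i=1}^k\theta_i(f(s_i)-f(t_i))^2$ of a fixed forest with vertices in $(0,1]$ and a separate weight on each of its $k$ edges. By Corollary 4.1, selecting those weights from a grid attains the rate $m^{-2/(2+b)}$ on $\Omega_R$ with order $m^{kb/(4+2b)}$ candidates, and no smaller order suffices.
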